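# A Cut Formula for the Profit–Backlog Tradeoff in Time-Varying, Random Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A supply chain can absorb random disruptions by storing product or by rerouting it. The usual drift bound on $N$ nodes, a profit loss of order $N/\delta$ with backlog of order $\delta$ per node, ignores the second possibility. We determine the best tradeoff of each individual network, up to logarithmic factors and a one-slot additive term in the backlog. We assume a single product, an acyclic network, i.i.d. finite-valued link states and demands, and a smooth concave profit of the time-average flows. The tradeoff is given by a convex program that compares, on every cut, the variance of the flow with the capacity for rerouting it. No policy beats this program by more than a constant factor in backlog and the additive term, even if it knows the future. Conversely, a centrally designed algorithm, run with messages between neighbors, comes within $\epsilon$ of the program's value. Its backlogs exceed the program's budgets by a factor $O(\log^2N)$ times one logarithm of the size, total budget and accuracy. On a chained network this removes the factor $N$ from the loss, at a polylogarithmic cost in backlog.

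## I. Introduction

When a transport link fails, a firm can let product wait, or it can send the product elsewhere and restore the balance later. In a large supply chain the second option allows distant warehouses to act as one. The amount of storage that the chain needs should therefore depend on its topology, its spare capacity and the correlations among its disruptions.

Matei, Gueye and Baras [8] study a supply chain with random links and demands, whose profit is a concave function of the time-average flows. Using the drift method of [5], their main theorem [8, Theorem 5.2] states a profit loss of order $N/\delta$ with backlog of order $\delta$ per node, when capacities are bounded. These orders are attainable, although the algorithm of [8] needs a correction (Remarks 5.1 and 5.2). The bound does not improve when links are added, and it does not say how far it is from the best possible.

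The dependence on the accuracy $\epsilon$, for a fixed network, has received much attention. Square-root and logarithmic tradeoffs are established in [3] and [9]. In [6], backlog $O(\log^2(1/\epsilon))$ is obtained when the dual problem has a unique sharp optimum and some packets may be dropped. In [15], buffers of size $O(\log(1/\epsilon))$ suffice under similar conditions. The constants in these results depend on the instance, so they do not identify the best backlog of a large network.

The value of rerouting is the subject of the literature on process flexibility [7]. In [14], a cut parameter is used to analyze heavily loaded single-stage systems. The work closest to ours in method is that of Bansal and Feldheim [2]. They balance uniformly arriving balls on a regular graph, and use hierarchical decompositions to come within polylogarithmic factors of a connectivity bound. Sharper bounds for that model appear in [11]. In [10] it is shown that monotone rules comparing only neighboring loads have imbalance $\Omega(\sqrt n)$ on an $n$-cycle.

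In this paper we assume i.i.d. finite-valued states, with arbitrary dependence within a slot. For node budgets $k=(k_i)$ we define a convex program with value $h_k$, and prove two statements whose constants are absolute.

- Every policy with average backlogs at most $K_i$, even one that knows the future, earns at most $h_{68(K+\rho)}$. Here $\rho_i$ is at most the volume that node $i$ can receive and send in one slot.
- A causal algorithm earns at least $h_k-\epsilon$ and keeps the backlog of each node $i$ below $Ck_i(\log N)^2\log(2N+G\sum_jk_j/\epsilon)$ at all times, where $G$ is a Lipschitz constant of the profit.

No interior point, uniqueness or sharpness condition is needed, and no product is discarded. The logarithmic dependence on $1/\epsilon$ cannot be improved. Unlike the algorithm of [8], ours requires a central design step, for which we claim no bound on running time. The term $\rho_i$ can be large at a node with many suppliers.

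Section II describes the model. Section III formulates the program and proves the first statement. Section IV gives the algorithm, and Section V proves the second statement. Section VI treats unknown probabilities, real-valued demands and several firms. Section VII works out two examples.

## II. Supply chain model

The network consists of a firm, denoted by $0$, and a nonempty set $\mathcal V$ of other nodes, with $N=|\mathcal V|+1$. The firm has level $0$. Each $i\in\mathcal V$ has a level $\mathrm{lev}(i)\in\{1,\dots,D\}$, where $D\le N$, and every link leads to a higher level. The model of [8] has $D=4$: manufacturers, warehouse entrances, warehouse exits and retailers.

Retailers have no outgoing links. We record the sales of retailer $i$ as a flow on an extra, always active link $(i,0)$, so node $0$ also stands for the customers. The capacity $c_a$ of node $a$ is its current demand $d_a(t)$ if $a$ is a retailer, and a constant $\mu_a^{max}$ otherwise.

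A flow vector $x$ is *feasible* if it is nonnegative, vanishes on inactive links, and satisfies $\sum_bx_{ab}\le c_a$ for every $a$. We write $\mathrm{in}_i(x)$ and $\mathrm{out}_i(x)$ for the flows into and out of $i$, and set
$$\mathrm{net}_i=\mathrm{in}_i-\mathrm{out}_i,\qquad \mathrm{vol}_i=\mathrm{in}_i+\mathrm{out}_i .$$
For $W\subseteq\mathcal V$ we write $\mathrm{net}_W=\sum_{i\in W}\mathrm{net}_i$ and $k(W)=\sum_{i\in W}k_i$, and similarly for other vectors.

*Assumption 2.1:* The state $\omega(t)$, which lists the active links and the demands in slot $t$, is i.i.d. with a law $\pi$ of finite support $\Omega$.

Node $a$ observes only its *local state* $\omega_a(t)$, which consists of its capacity and its active outgoing links.

We use the virtual queues of [8], started at zero and driven by the flows $\mu(t)$. A node $i\in\mathcal V$ that is not a retailer has two queues,
$$U_i^1(t+1)=[U_i^1(t)-\mathrm{out}_i]^++\mathrm{in}_i,\qquad U_i^2(t+1)=[U_i^2(t)-\mathrm{in}_i]^++\mathrm{out}_i, \tag{1}$$
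and its *backlog* is $U_i=U_i^1+U_i^2$. The backlog of a retailer obeys
$$U_i(t+1)=[U_i(t)-d_i(t)]^++\mathrm{in}_i. \tag{2}$$

*Definition 2.1:* A *policy* is any random sequence of feasible flows $\mu(t)$. It may depend on future states. Its average flows and its balances are
$$\bar\mu(t)=\frac1t\sum_{s<t}E\mu(s),\qquad Q_i(t)=\sum_{s<t}\mathrm{net}_i(\mu(s)).$$

*Assumption 2.2:* The profit $h$ is a concave, continuously differentiable function of the average flows on the original links.

Let $G>0$ be a Lipschitz constant of $h$ for the $\ell_1$ norm, on the flows that respect the capacities.

Finally, set $\rho_i=0$ if $i$ has a single supplier and is not a retailer. For every other $i\in\mathcal V$, let $\rho_i$ be the largest value of $\mathrm{vol}_i$ over all states and feasible flows.

## III. Formulation of the optimization problem

*Definition 3.1:* A *plan* $y$ assigns to each node $a$ feasible outgoing flows $y_{ab}(\omega_a)$, such that $\bar y=Ey(\omega)$ satisfies $\mathrm{net}_i(\bar y)=0$ for all $i\in\mathcal V$.

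The optimal profit $h^*$ of [8, problem (13)] is the maximum of $h(\bar y)$ over plans. Indeed, conditioning the flows of node $a$ on $\omega_a$ preserves their feasibility and their means, and a retailer can sell any fixed fraction of its demand.

Given a plan and a set $W\subseteq\mathcal V$, let $p_a$ be the flow that $a$ sends across the boundary of $W$. This flow is outward if $a\in W$ and inward otherwise.

*Definition 3.2:* The *variability* and the *flexibility* of $W$ are
$$\Sigma(W)=E\big[\mathrm{net}_W(y(\omega))^2\big],\qquad L(W)=\sum_aE\left[\frac{p_a(c_a-p_a)}{c_a}\right]. \tag{3}$$

Throughout, terms with $c_a=0$ are zero. A node contributes to $L(W)$ when it could send either more or less across the cut.

For positive budgets $k=(k_i)$, consider the problem
$$\begin{aligned}
h_k=\max_{y,\ell}\quad & h(\bar y)-GD\,\ell(\mathcal V)\\
\text{subject to:}\quad & \Sigma(W)\le k(W)\big(L(W)+\ell(W)\big),\quad \forall W\subseteq\mathcal V,\\
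& \mathrm{vol}_i(y(\omega))\le k_i,\quad 0\le \ell_i\le k_i,\quad \forall i\in\mathcal V,\ \omega\in\Omega .
\end{aligned} \tag{4}$$
The variable $\ell_i$ is a rate of imbalance that node $i$ removes by cancelling shipments. The feasible set is compact and contains $(0,0)$. The problem is convex, because $\Sigma(W)$ is convex and $L(W)$ is concave in $y$.

The next theorem shows that (4) constrains every policy.

**Theorem 3.1:** Let Assumptions 2.1 and 2.2 hold. Suppose that a policy satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}EU_i(s)\le K_i,\quad\forall i\in\mathcal V, \tag{5}$$
with $0<K_i<\infty$, and let $k=68(K+\rho)$. Then every limit point of $\bar\mu(t)$ agrees on the original links with $\bar y$, for some plan such that $(y,0)$ is feasible in (4). In particular,
$$\limsup_{t\to\infty}h(\bar\mu(t))\le h_k.$$

*Proof:* Take the sales of retailer $i$ to be $\min\{U_i(t),d_i(t)\}$, which affects neither profit nor backlog. Then $Q_i=U_i$ at retailers. At other nodes (1) gives $U_i^1\ge Q_i$ and $U_i^2\ge -Q_i$. Hence $|Q_i|\le U_i$ everywhere.

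Let $\bar\mu(t_n)$ converge. Passing to a subsequence, we may assume that the limit
$$y_{ab}(o)=\lim_n\frac{1}{t_n\Pr(\omega_a=o)}\sum_{t<t_n}E\big[\mu_{ab}(t)\mathbf 1\{\omega_a(t)=o\}\big] \tag{6}$$
exists for every link and every local state $o$. These flows are feasible by convexity, and $\bar y=\lim_n\bar\mu(t_n)$. The sequence $|EQ_i(t)|$ has bounded increments and bounded Cesàro means, so it is $o(t)$. Thus $y$ is a plan.

Next we show that $\mathrm{vol}_i(y(\omega))\le 2K_i+\rho_i$. Only a non-retailer $i$ with a single supplier $a$ needs an argument. By (1), $U_i(t)$ is nondecreasing and $U_i(t+1)\ge\mathrm{vol}_i(\mu(t))$. Its limit $U_i^\infty$ has mean at most $K_i$. Bound $\mu_{ai}(t)$ by $U_i^\infty$ in (6). The strong law of large numbers and dominated convergence give $y_{ai}(o)\le K_i$. The same argument bounds the total outflow of $i$ by $K_i$.

Now fix $W$ with $\Sigma=\Sigma(W)>0$, and put $B=2K(W)+\rho(W)$. The variables $z(t)=\mathrm{net}_W(y(\omega(t)))$ are i.i.d. and centered, with variance $\Sigma$ and $|z(t)|\le B$. Let $p_a'$ be the flow that $a$ sends across the cut under the policy. Since $p_a,p_a'\in[0,c_a]$,
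$$|p_a'-p_a|\le\frac{p_a'(c_a-p_a)+p_a(c_a-p_a')}{c_a}.$$
The right side is affine in $p_a'$, with coefficients that depend only on $\omega_a$. Therefore (6) gives
$$\limsup_n\frac1{t_n}\sum_{t<t_n}E\big|\mathrm{net}_W(\mu(t))-z(t)\big|\le 2L(W).$$

Let $Z_m$ be a sum of $m$ consecutive terms $z(t)$. Over the same slots, the sum of $\mathrm{net}_W(\mu(t))$ is a difference of two values of $\sum_{i\in W}Q_i$. Averaging over the starting slot and using (5), we get
$$E|Z_m|\le 2K(W)+2mL(W)\le B+2mL(W). \tag{7}$$
Choose $m=\lceil16B^2/\Sigma\rceil$, so that $16B^2\le m\Sigma\le17B^2$. Then $EZ_m^4\le3(m\Sigma)^2+mB^2\Sigma\le4(m\Sigma)^2$. By Hölder's inequality,
$$E|Z_m|\ge\frac{(EZ_m^2)^{3/2}}{(EZ_m^4)^{1/2}}\ge\frac{\sqrt{m\Sigma}}2\ge2B. \tag{8}$$
Together, (7) and (8) give $2mL(W)\ge B$. Hence $\Sigma\le17B^2/m\le34BL(W)\le k(W)L(W)$. ■

## IV. Flow control algorithm

Fix budgets $k$, an accuracy $\epsilon>0$ and an optimal solution $(y,\ell)$ of (4). Define
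$$\Lambda=\log\Big(2N+\frac{Gk(\mathcal V)}\epsilon\Big),\quad \alpha=C_0\log N,\quad q=\sqrt{C_1\Lambda},\quad\lambda=2\alpha q,\quad H_i=2\lambda^2k_i .$$
The absolute constants $C_0\ge3$ and $C_1\ge1$ are chosen in Section V. Note that $q\ge1$ and $\lambda\ge4q$.

In each slot the algorithm proposes a perturbation of $y(\omega(t))$ that moves recent imbalances toward places where they can cancel. It then truncates the proposal to keep $|Q_i|\le H_i$.

### A. Bounding the queues by truncation

Given a feasible proposal $x(t)$, call $Q_i(t)+\mathrm{net}_i$ the *tentative balance* of $i$, evaluated at the flows as reduced so far. *Truncation* makes two passes.

1. In decreasing order of level, each node whose tentative balance exceeds $H_i$ reduces its inflows by the excess.
2. In increasing order of level, each node whose tentative balance is below $-H_i$ reduces its outflows by the deficit.

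The result is $\mu(t)$. As in [6] and [15], we analyze the real system by comparing it with an ideal one.

**Proposition 4.1:** If $\mathrm{vol}_i(x(t))\le M_i$ for all $t$, then truncation gives $U_i(t)\le4H_i+2M_i$. Moreover, let $\tilde Q(t)$ be any sequence with $\tilde Q(0)=0$ and $|\tilde Q_i(t)|\le H_i$, and put
$$\xi_i(t)=\tilde Q_i(t+1)-\tilde Q_i(t)-\mathrm{net}_i(x(t)).$$
Then
$$\sum_{s<t}\|x(s)-\mu(s)\|_1\le D\sum_{s<t}\|\xi(s)\|_1. \tag{9}$$

*Proof:* Suppose $|Q_i(t)|\le H_i$ for all $i$. An excess is then at most the current inflow, and a deficit is at most the current outflow, so the reductions are possible. Within a pass, a reduction does not affect nodes already processed, and the second pass creates no excess. Hence $|Q_i(t+1)|\le H_i$.

Iterating (1) gives
$$U_i^1(t+1)=\max_{s\le t}\big[\mathrm{in}_i(\mu(s))+Q_i(t+1)-Q_i(s+1)\big]\le M_i+2H_i,$$
and symmetrically for $U_i^2$. A retailer's queue is dominated by the recursion for $U_i^1$, because $\mathrm{out}_i\le d_i$.

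For (9), let $\Delta=Q-\tilde Q$ and
$$\Psi=\sum_{i\in\mathcal V}\big[\mathrm{lev}(i)\,\Delta_i^++(D+1-\mathrm{lev}(i))\,\Delta_i^-\big].$$
Replacing $Q(t)$ by the tentative balances and $\tilde Q(t)$ by $\tilde Q(t+1)$ raises $\Psi$ by at most $D\|\xi(t)\|_1$.

If node $i$ then removes an excess $g$, we have $\Delta_i\ge g$ beforehand, since $\tilde Q_i\le H_i$. Its term falls by $\mathrm{lev}(i)g$, while the terms of its suppliers rise by at most $(\mathrm{lev}(i)-1)g$ in total. So $\Psi$ falls by at least $g$. Removing a deficit is symmetric. Since $\Psi$ starts at zero and is nonnegative, (9) follows. ■

### B. Moving imbalances through the network

Treat unused capacity as a shipment to oneself, so that $y_{aa}=c_a-\sum_{b\ne a}y_{ab}$. Such shipments are not counted in inflows, outflows or norms. For distinct $i,j\in\mathcal V\cup\{0\}$ define
$$m_{ij}(\omega)=\sum_a\frac{y_{ai}y_{aj}}{c_a},\qquad w_{ij}=Em_{ij}(\omega).$$
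For $W\subseteq\mathcal V$ and $i\in\mathcal V$ we then have
$$L(W)=\sum_{i\in W,\,j\notin W}w_{ij},\qquad \sum_{j\ne i}m_{ij}=\sum_a\frac{y_{ai}(c_a-y_{ai})}{c_a}\le\mathrm{vol}_i(y)\le k_i. \tag{10}$$

Given an antisymmetric matrix $\theta$ with entries in $[-1,1]$, let
$$x_{ai}=y_{ai}\Big(1+\sum_j\theta_{ji}\frac{y_{aj}}{c_a}\Big). \tag{11}$$
Then $0\le x_{ai}\le2y_{ai}$, and antisymmetry gives $\sum_ix_{ai}=c_a$, where the sum includes $i=a$. So $x$ is feasible, $\mathrm{vol}_i(x)\le2k_i$, and
$$\mathrm{net}_i(x)=\mathrm{net}_i(y)+\sum_{j\ne i}\theta_{ji}m_{ij}. \tag{12}$$
On average, (11) moves an amount $\theta_{ji}w_{ij}$ of balance from $j$ to $i$.

Put $\tilde w_{i0}=w_{i0}+\ell_i+e^{-q^2}k_i$, and $\tilde w_{ij}=w_{ij}$ for $i,j\in\mathcal V$. The *flexibility graph* is the undirected graph of pairs with positive weight $\tilde w$. It is connected. Writing $\tilde L(W)$ for the weight of the edges leaving $W$, we have
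$$\Sigma(W)\le k(W)\tilde L(W),\qquad\sum_j\tilde w_{ij}\le3k_i\quad(i\in\mathcal V). \tag{13}$$

*Definition 4.1:* A *relay forest* is a finite rooted forest, whose vertices are called relays, with the following data.

- Each relay $r$ has a site $v_r\in\mathcal V$ and an integer lag $\tau_r\ge1$.
- Each relay has a walk of $n_r\ge0$ edges in the flexibility graph. It leads from $v_r$ to the site of the parent, or to $0$ if $r$ is a root, and does not otherwise visit $0$.
- Each $i\in\mathcal V$ is attached to exactly one relay, whose site is $i$. The set of nodes attached to $r$ or its descendants is nonempty and is denoted by $W_r$.
- Every child $r'$ of $r$ satisfies $\tau_{r'}+n_{r'}\le\tau_r$.

Given imbalances $\nu_i(t)$, equal to zero for $t<0$, relay $r$ forms
$$\nu_r(t)=\sum_{i\in W_r}\nu_i(t),\qquad\phi_r(t)=\frac1{\tau_r}\sum_{s=\tau_r}^{2\tau_r-1}\nu_r(t-s). \tag{14}$$
In slot $t$ it *requests* the signed transfer $\phi_r(t-p)$ along the $p$-th edge of its walk, for $p=1,\dots,n_r$.

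### C. Algorithm description

The algorithm uses the convex combination of relay forests given by Lemma 5.1 below. Each slot has four steps.

- *Requests:* Let $u_{ji}(t)=-u_{ij}(t)$ be the net transfer requested from $j$ to $i$, averaged over the forests. Let $\theta_{ji}(t)$ be the projection of $u_{ji}(t)/\tilde w_{ij}$ onto $[-1,1]$, and let it be zero on non-edges.
- *Proposals:* Each node observes its local state and computes its outgoing flows $x(t)$ from (11).
- *Imbalances:* Each $i\in\mathcal V$ records $\nu_i(t)=\mathrm{net}_i(x(t))-\sum_j\theta_{ji}(t)w_{ij}$.
- *Shipments:* The proposal is truncated, and the resulting flows $\mu(t)$ are shipped.

*Remark 4.1:* Suppose that linked nodes can communicate even when the link carries no product. Then $O(D)$ rounds of messages per slot suffice, where a message may contain many numbers.

Indeed, two nodes of $\mathcal V$ that are adjacent in the flexibility graph are linked or share a supplier. Forward each $\nu_r(t)$ along the walk of $r$ at one edge per slot. By the condition on the lags, $v_r$ knows $\nu_r(t)$ by slot $t+\tau_r$, so each request is known in time at the start of its edge. A sender needs $\theta_{ji}$ only when each of $i,j$ is itself or one of its recipients. Truncation takes $2D$ rounds.

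## V. Derivation of the algorithm and performance analysis

### A. Construction of the relay forests

We measure the imbalance accumulated by a set $W$ over $\tau$ slots by
$$\sigma(W,\tau)=\lambda k(W)+\tau\tilde L(W)/\lambda .$$
Accordingly, relay $r$ places the following *loads*:

- $\sigma(W_r,\tau_r)/\tau_r$ on each edge of its walk, counted with multiplicity;
- $\sigma(W_r,2\tau_r)$ on its own site;
- $\sigma(W_r,2\tau_r+n_r)$ on the site of its parent, if it has one.

We use the tree embedding theorem of Fakcharoenphol, Rao and Talwar, in terms of the partitions that define their tree.

**Theorem 5.1 ([4]):** Every metric space with $N\ge2$ points has a random family of partitions $\mathcal P_j$, $j\in\mathbb Z$, with the following properties. Each $\mathcal P_j$ refines $\mathcal P_{j+1}$, its parts have diameter at most $2^j$, and it has a single part for large $j$. For all points $v,v'$,
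$$E\sum_j2^j\,\mathbf 1\{\mathcal P_j\text{ separates }v,v'\}\le O(\log N)\,\mathrm{dist}(v,v').$$

The passage from distances to loads by duality is due to Räcke [12]; see also [1]. Here we must also price storage, and choose sites and lags that leave time for messages to travel. The lags are nested powers of two, as in Roundy's lot-sizing policies [13].

**Lemma 5.1:** If $C_0$ is large enough, some finite convex combination of relay forests has average load at most $\alpha\tilde w_e/\lambda$ on each edge $e$, and at most $\alpha\lambda k_i$ on each $i\in\mathcal V$.

*Proof:* Take nonnegative prices $\beta_e$ and $\beta_i$, not all zero, and let
$$\mathcal B=\sum_e\beta_e\tilde w_e/\lambda+\sum_i\beta_i\lambda k_i .$$
By the separating hyperplane theorem, it suffices to find, for all such prices, one forest whose total priced load is $O(\log N)\mathcal B$, with an absolute implied constant.

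We may raise the prices if $\mathcal B$ grows only by a constant factor. First raise each $\beta_i$ to a number of the form $2^n$, $n\in\mathbb Z$, at most tripling $\mathcal B$. Then put $\beta_0=0$ and add $\beta_i+\beta_j$ to the price of each edge $\{i,j\}$. By (13) and $\lambda\ge4$, this at most doubles $\mathcal B$. We may therefore assume
$$\beta_{\{i,j\}}\ge\beta_i+\beta_j>0. \tag{15}$$

Apply Theorem 5.1 to the shortest-path metric with edge lengths $\beta_e$. Some outcome satisfies
$$\sum_j\ \sum_{W\in\mathcal P_j,\ 0\notin W}2^j\tilde L(W)/\lambda\le O(\log N)\mathcal B. \tag{16}$$

*Hubs.* Choose $j_0$ with $2^{j_0}<\min_e\beta_e$. A *cluster* is a pair $(W,j)$ with $W\in\mathcal P_j$ and $j\ge j_0$. Its parent is the cluster at scale $j+1$ that contains it. Its *neighborhood* is the set of nodes within distance $2^j$ of $W$, and its *price* is the least node price in that neighborhood. Prices do not increase from child to parent.

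Each cluster receives a *hub*, a node of its neighborhood that attains its price. At scale $j_0$ the neighborhood is a single node. At higher scales, if some children have the same price as the cluster, we call one such child of largest cardinality its *heavy child* and use that child's hub. Otherwise we use any node that attains the price.

*The forest.* The relays are the clusters of positive price that are not heavy children. A relay $r=(W,j)$ is sited at its hub. Let $\beta_r$ be its price and $\beta_r'$ the price of its parent cluster $(W',j+1)$.

If $\beta_r'=0$, the hub of that cluster is $0$, and $r$ is a root. Otherwise, move upward from $(W',j+1)$ as long as the current cluster is a heavy child. This preserves hub and price. It stops because all sufficiently high clusters have price zero, and the relay reached is the parent of $r$. Node $i$ is attached to the relay reached in the same way from $(\{i\},j_0)$. With these definitions, $W_r=W$.

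The walk of $r$ follows shortest paths from its hub to $W$, then between two points of $W'$, and then to the hub of $(W',j+1)$. We stop it at its first visit to $0$, if there is one. Its length is at most $5\cdot2^j$, and it stays in the neighborhood of $(W',j+1)$. If $\beta_r'>0$, the walk therefore avoids $0$, and by (15) each of its edges has length at least $2\beta_r'$. Setting $\tau_r=4\cdot2^j/\beta_r$, we obtain
$$\beta_r'n_r\le4\cdot2^j=\beta_r\tau_r. \tag{17}$$

To see that $\tau_r$ is a positive integer, take $i\in W$. Some other node lies within distance $2^{j+1}$ of $i$, since otherwise $r$ would be the heavy child of its parent cluster. By (15), $\beta_r\le\beta_i\le2^{j+1}$. Thus $\tau_r$ is a power of two and is at least $2$.

The lag of the parent relay is at least $8\cdot2^j/\beta_r'$, which is at least $\tau_r+n_r$ by (17). So we have a relay forest.

*Its cost.* By (17) and $\beta_r'\le\beta_r$, the three kinds of load placed by $r$ cost at most $5/4$, $2$ and $3$ times
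$$\beta_r\sigma(W_r,\tau_r)=\lambda\beta_rk(W_r)+4\cdot2^j\tilde L(W_r)/\lambda,$$
respectively. The second terms sum to $O(\log N)\mathcal B$ by (16).

For the first terms, fix $i$ and consider the relays with $i\in W_r$. All have $\beta_r\le\beta_i$. Those with $\beta_r'<\beta_r$ have distinct powers of two as prices, and these sum to at most $2\beta_i$. If $\beta_r'=\beta_r$, the parent cluster has a heavy child other than $r$ with at least $|W_r|$ nodes, so the cardinality at least doubles. This happens at most $\log_2N$ times. Hence
$$\sum_r\lambda\beta_rk(W_r)\le(2+\log_2N)\sum_i\lambda\beta_ik_i\le(2+\log_2N)\mathcal B .$$
The total priced load is therefore $O(\log N)\mathcal B$. ■

### B. Performance analysis

**Theorem 5.2:** Let Assumptions 2.1 and 2.2 hold, and let $\pi$ be known. There is an absolute constant $C$ such that, for all positive budgets $k$ and all $\epsilon>0$, the algorithm satisfies, for every $t\ge1$,
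$$U_i(t)\le C\,k_i\,(\log N)^2\log\Big(2N+\frac{Gk(\mathcal V)}{\epsilon}\Big),\quad\forall i\in\mathcal V, \tag{18}$$
on every sample path, and
$$h(\bar\mu(t))\ge h_k-\epsilon. \tag{19}$$

*Proof:* Proposition 4.1 with $M_i=2k_i$ gives $U_i(t)\le9\lambda^2k_i$, which is (18). We prove (19) in four steps.

*Step 1: the imbalances.* Let $\mathcal F_t$ be generated by the states before slot $t$. The matrix $\theta(t)$ is $\mathcal F_t$-measurable. By (12) and $\mathrm{net}_i(\bar y)=0$,
$$\nu_i(t)=\mathrm{net}_i(x(t))-E[\mathrm{net}_i(x(t))\mid\mathcal F_t].$$
Thus $\nu_W(t)=\sum_{i\in W}\nu_i(t)$ is a martingale difference, and $|\nu_W(t)|\le4k(W)$.

When (12) is summed over $W$, the pairs inside $W$ cancel. The remaining perturbation is at most $\sum_{i\in W,j\notin W}m_{ij}$ in absolute value. By (10), this sum is at most $k(W)$ and has mean $L(W)$. Using (13), we obtain
$$E[\nu_W(t)^2\mid\mathcal F_t]\le2\Sigma(W)+2k(W)L(W)\le4k(W)\tilde L(W). \tag{20}$$

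Say that a random variable $Y$ has *size* $\sigma$ if $Ee^{\pm qY/\sigma}\le e^{q^2}$ for both signs. By convexity of the exponential, sizes add under sums, whatever the dependence, and any number larger than a size is also a size. Markov's inequality gives
$$\Pr(|Y|>2gq\sigma)\le2e^{(1-2g)q^2},\quad g\ge1. \tag{21}$$

We claim that a sum of at most $\tau$ variables $\nu_W(s)$, at distinct times and with deterministic coefficients in $[-1,1]$, has size $\sigma=\sigma(W,\tau)$. After multiplication by $q/\sigma$, each term is at most $4q/\lambda\le1$ in absolute value. Apply $e^z\le1+z+z^2$ for $|z|\le1$, together with (20), one slot at a time. The exponential moment is at most
$$\exp\big(4q^2\tau k(W)\tilde L(W)/\sigma^2\big)\le e^{q^2},$$
because $\sigma^2\ge4\tau k(W)\tilde L(W)$. This proves the claim.

*Step 2: the requests.* By the claim, $\phi_r(t)$ has size $\sigma(W_r,\tau_r)/\tau_r$. By Lemma 5.1, $u_{ji}(t)$ has size $\alpha\tilde w_{ij}/\lambda=\tilde w_{ij}/(2q)$. Hence
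$$\Pr(|u_{ji}(t)|>\tilde w_{ij})\le2e^{-q^2}. \tag{22}$$
Since $Eu_{ji}(t)=0$, integrating (21) gives
$$|E\theta_{ji}(t)|\le E\big(|u_{ji}(t)|/\tilde w_{ij}-1\big)^+\le\int_1^\infty2e^{(1-2g)q^2}dg\le e^{-q^2}.$$
The matrix $\theta(t)$ is independent of $\omega(t)$, so (11) yields
$$\|Ex(t)-\bar y\|_1\le e^{-q^2}\|\bar y\|_1\le e^{-q^2}k(\mathcal V). \tag{23}$$

*Step 3: the ideal balances.* Define
$$P_i(t)=\sum_{s<t}\Big(\nu_i(s)+\sum_ju_{ji}(s)\Big),\qquad R_r^n(t)=\sum_{s<t}\big(\nu_r(s)-\phi_r(s-n)\big).$$
By (14), $R_r^n(t)$ is a combination of the last $2\tau_r+n$ values of $\nu_r$ with coefficients in $[0,1]$. It therefore has size $\sigma(W_r,2\tau_r+n)$.

In a single forest, $\nu_i=\sum_{r:v_r=i}(\nu_r-\sum_{r'}\nu_{r'})$, where $r'$ ranges over the children of $r$. The requests telescope along each walk, so for that forest
$$P_i(t)=\sum_{r:v_r=i}\Big(R_r^0(t)-\sum_{r'}R_{r'}^{n_{r'}}(t)\Big)+\sum_{(r,p)}\phi_r(t-p).$$
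The last sum is over the pairs for which the $p$-th edge of the walk of $r$ starts at $i$.

The sizes in the first sum add up to the load on $i$. Those in the last sum add up to at most the total load on the edges at $i$. After averaging over the forests, Lemma 5.1 and (13) show that $P_i(t)$ has size
$$\alpha\lambda k_i+3\alpha k_i/\lambda\le2\alpha\lambda k_i=H_i/(2q).$$
Hence
$$\Pr(|P_i(t)|>H_i)\le2e^{-q^2}. \tag{24}$$

*Step 4: the cancelled flow.* Apply Proposition 4.1 with $\tilde Q_i(t)$ equal to the projection of $P_i(t)$ onto $[-H_i,H_i]$. Suppose that none of $P_i(t)$, $P_i(t+1)$ and the ratios $u_{ji}(t)/\tilde w_{ij}$ at node $i$ is changed by its projection. Then
$$\xi_i(t)=\sum_j\big(u_{ji}(t)-\theta_{ji}(t)w_{ij}\big)=\theta_{0i}(t)\big(\ell_i+e^{-q^2}k_i\big).$$
By (22) and (24), the opposite event has probability at most $2(N+1)e^{-q^2}$. In all cases $|\xi_i(t)|\le2H_i+2k_i$. Therefore
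$$E|\xi_i(t)|\le\ell_i+13N\lambda^2e^{-q^2}k_i. \tag{25}$$

Combining (9), (23) and (25), we get
$$G\|\bar\mu(t)-\bar y\|_1\le GD\,\ell(\mathcal V)+14GDN\lambda^2e^{-q^2}k(\mathcal V).$$
Each of $D$, $N$ and $Gk(\mathcal V)/\epsilon$ is at most $e^\Lambda$. The last term is thus at most $56\epsilon\, C_0^2C_1\Lambda^3e^{(3-C_1)\Lambda}$. Since $\Lambda\ge1$, a large absolute constant $C_1$ makes this at most $\epsilon/2$. The Lipschitz property of $h$ now gives (19). ■

Theorems 3.1 and 5.2 together compare the algorithm with every other policy on the same network.

**Corollary 5.1:** Under the assumptions of Theorem 5.2, run the algorithm with $k=68(K+\rho)$. Its profit is at least the limit superior of the profit of any policy satisfying (5), minus $\epsilon$. Its backlog at each node $i$ is $O\big((K_i+\rho_i)(\log N)^2\Lambda\big)$ at all times.

The next consequence has the form of [8, Theorem 5.2], with $N$ replaced by a count of bottlenecks.

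**Corollary 5.2:** Under the same assumptions, let a plan attain $h^*$ with all volumes at most $\delta$. Suppose that $\Sigma(W)\le\gamma|W|$ for all $W$, where $\gamma\le\delta^2$. Suppose also that some set of $\kappa$ nodes meets every nonempty $W$ with $L(W)<\gamma/\delta$. Then the algorithm with $k_i=\delta$ has backlog $O(\delta(\log N)^2\Lambda)$ per node, and
$$h(\bar\mu(t))\ge h^*-\frac{GD\gamma\kappa}{\delta}-\epsilon .$$

*Proof:* Set $\ell_i=\gamma/\delta$ on those $\kappa$ nodes and $\ell_i=0$ elsewhere. This is feasible in (4). ■

*Remark 5.1:* The orders stated in [8] remain available without logarithms. Take an optimal plan with volumes at most $\delta$, and use $\theta=0$ and $H_i=\delta$. Let $\tilde Q_i(t+1)$ be the projection of $\tilde Q_i(t)+\mathrm{net}_i(x(t))$ onto $[-\delta,\delta]$. Then
$$\big(\tilde Q_i(t)+\mathrm{net}_i(x(t))\big)^2\ge\tilde Q_i(t+1)^2+2\delta|\xi_i(t)|.$$
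Taking expectations and summing gives $\sum_{s<t}E|\xi_i(s)|\le t\,\Sigma(\{i\})/(2\delta)$. By Proposition 4.1, $U_i\le6\delta$ and the loss is at most $GD\sum_i\Sigma(\{i\})/(2\delta)$.

*Remark 5.2:* The algorithm of [8] optimizes the average of $h(\mu(t))$, which can differ from $h(\bar\mu(t))$. For this reason [8, Theorem 5.2] does not hold as stated.

Take one branch with all capacities and the demand equal to $2$, and with revenue equal to the delivered flow. Let one link be active with probability $1/2$ and have cost $\mu^2$, while the others are reliable and free. A common average flow $g$ earns $g-g^2$, so $h^*=1/4$.

The plan with mean flow $1/4$ has expected one-slot profit $1/8$. Comparison with this plan in the drift inequality shows that the algorithm of [8] has average one-slot profit at least $1/8-O(1/\delta)$. On the random link, $E\mu^2\ge2(E\mu)^2$. If the queues are stable, every limiting flow therefore satisfies $g-2g^2\ge1/8-O(1/\delta)$. As $\delta\to\infty$, we get $g\to1/4$, and the profit tends to $3/16<h^*$.

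## VI. Extensions to unknown statistics and multiple firms

Suppose that $\Omega$ is known and $\pi$ is not. The parameters $q$, $\lambda$ and $H_i$ do not depend on $\pi$. Divide time into frames of $T=\lceil2GDH(\mathcal V)/\epsilon\rceil$ slots. At the start of frame $j$, erase the recorded imbalances, keep the balances $Q_i$, and use the design for an estimate $\hat\pi_j$.

The estimates must be computed from earlier slots, have support $\Omega$, and converge almost surely to $\pi$. For example, one may add one to each observed count and refresh the estimate whenever $j$ is a power of two.

**Proposition 6.1:** Under Assumptions 2.1 and 2.2, this algorithm satisfies (18) and $\liminf_th(\bar\mu(t))\ge h_k-\epsilon$.

*Proof:* The proof of (18) is unchanged. Let $h_k(\hat\pi)$ be the value of (4) under $\hat\pi$. We first show that
$$\liminf_{\hat\pi\to\pi}h_k(\hat\pi)\ge h_k. \tag{26}$$
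Let $(y,\ell)$ be optimal for $\pi$, and let $\chi=\min_\omega\hat\pi_\omega/\pi_\omega$. Multiply the flows of node $a$ in local state $o$ by $\chi\,\pi(\omega_a=o)/\hat\pi(\omega_a=o)\le1$. This gives a plan for $\hat\pi$ with mean $\chi\bar y$. It respects the volume bounds and tends to $y$.

Fix $\eta>0$ and replace $\ell_i$ by $\min\{k_i,\ell_i+\eta\}$. If $\ell_i=k_i$ throughout $W$, the cut constraint follows from $\Sigma(W)\le k(W)^2$. Otherwise it has gained positive slack, and so it holds for $\hat\pi$ near $\pi$. Letting $\eta\to0$ proves (26).

Within each frame use the sequence $\tilde Q$ of Step 4, reset to zero at the end of the frame. The reset adds at most $H(\mathcal V)$ to $\sum_s\|\xi(s)\|_1$, and so costs at most $\epsilon/2$ in profit.

If the states of frame $j$ had law $\hat\pi_j$, then (23) and (25) would hold conditionally on the past. The variables in those bounds are functions of the $T$ states of the frame, bounded uniformly in $j$. Changing the law to $\pi$ therefore changes their conditional means by $O(\|\hat\pi_j-\pi\|_1)$, whose expectation tends to zero. By (9) and concavity of $h$,
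$$h(\bar\mu(nT))\ge\frac1n\sum_{j=1}^nE\,h_k(\hat\pi_j)-\epsilon-o(1).$$
Since $h_k(\hat\pi_j)\ge h(0)$, Fatou's lemma and (26) apply. An incomplete frame changes $\bar\mu(t)$ by $O(1/t)$. ■

Corollary 5.1 also extends to bounded real-valued demands. Round them up to multiples of $\eta$, and define (4) and $\rho$ in the rounded model. The proof of Theorem 3.1 still applies, because the true sales are feasible in that model. In the algorithm, cap each proposed sale at the true demand just before truncation. This changes each $\xi_i(t)$ by at most $\eta$, and so costs at most $GDN\eta$. The factor in (18) does not depend on $\eta$.

The model with several firms in [8, Section VI] is covered as well. Each firm is a separate sender whose unused capacity goes to node $0$, and $h$ is the weighted sum of the profits. Relations (10)–(12) and the proofs are unchanged.

## VII. Examples

In both examples the profit is the total flow into the retailers, so $G=1$ and $D=4$.

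### A. Cross links remove the factor $N$

Take $n\ge3$ branches, so that $N=4n+1$. The firm has capacity $3n/2$. Manufacturer $j$ has capacity $1$ and links to warehouses $j$ and $j+1$ modulo $n$, each active with probability $1/2$. All other links are reliable, and the warehouse nodes have capacity $3/2$. Each retailer has a Bernoulli demand of mean $3/4$. All these variables are independent. Let $\delta\ge8$.

An optimal plan sends $3/4$ on each reliable link, splits each manufacturer's capacity equally among its active links, and serves all demand. It earns $h^*=3n/4$, and its volumes are at most $3$. The net flow into $W$ has at most $2|W|$ independent random terms, each of variance at most $1/4$. So we may take $\gamma=1/2$.

The weight $w$ equals $1/16$ between neighboring warehouse entrances and $3/8$ on each reliable link. Let $W_0$ consist of all warehouse nodes and retailers. Every other nonempty set has $L(W)\ge1/16\ge\gamma/\delta$, so $\kappa=1$. Corollary 5.2 with $\epsilon=1/\delta$ gives
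$$h^*-h(\bar\mu(t))\le\frac3\delta,\qquad U_i(t)=O\big(\delta\log^2n\,\log(n\delta)\big).$$
The loss bound stated in [8] is at least of order $n/\delta$ here.

Conversely, consider any policy with average backlog at most $\delta$ per node. Since $\rho_i\le4$, Theorem 3.1 gives a plan with the same limiting loss $\Delta$ and with budgets at most $102\delta$. In this plan, the mean unused capacity of the manufacturers that have an active link totals $\Delta$. So does the mean unserved demand. Hence $L(W_0)\le2\Delta$.

The net flow into $W_0$ differs, by at most $2\Delta$ in mean absolute value, from a sum of $n$ independent centered variables bounded by $1$ and of variance $3/8$. Hölder's inequality, as in (8), gives $\sqrt{\Sigma(W_0)}\ge c\sqrt n-2\Delta$ for an absolute $c>0$. The cut constraint $\Sigma(W_0)\le612\,n\delta\Delta$ then forces $\Delta=\Omega(1/\delta)$.

Now remove the cross links, and let each manufacturer's single link be active with probability $3/4$. The value $h^*$ is unchanged. The same lower bound applies to each branch separately, so every such policy loses $\Omega(n/\delta)$. The cross links thus leave the optimal profit unchanged but greatly reduce the storage needed to approach it.

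### B. The logarithm of the accuracy is necessary

Take one branch. The firm and the manufacturer have capacity $1$, the warehouse nodes have capacity $7/8$, and the demand is $1$. The manufacturer's link is active with probability $3/4$, and the other links are reliable. The plan with mean flow $3/4$ has $\Sigma(W)\le3/16$ and $L(W)\ge3/28$ for every nonempty $W$. Hence $h_k=h^*=3/4$ already for $k_i=2$.

Suppose that a policy keeps all backlogs at most $B$, and let $m=\lceil8(B+1)\rceil$. In any $m$ consecutive slots the warehouse accepts at most $7m/8+B\le m-1$ units. With probability $(3/4)^m$ the random link is active in all these slots, and at least one unit of its capacity is wasted. The long-run loss is therefore at least $(3/4)^m/m$.

A loss of at most $\epsilon$ thus requires $B=\Omega(\log(1/\epsilon))$, which matches the dependence on $\epsilon$ in (18).

## VIII. Conclusions

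For single-product acyclic supply chains with i.i.d. finite-valued states, the profit–backlog tradeoff is governed by one inequality per cut: variability must not exceed storage times flexibility. Up to a constant factor and a one-slot additive term, this condition is necessary even for policies that know the future. Up to logarithmic factors, it is sufficient for a causal algorithm that is designed centrally and run with messages between neighbors. We have not determined the best power of $\log N$ in (18), or whether the design step can also be distributed.
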